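# The Number of Data Sources Needed for Near-Optimal Hypothesis Selection under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selection among $n$ weighted hypotheses from any number of data sources. Each source has known conditional probabilities, but nothing is known about their dependence. The selected set should have small expected weight and miss the true hypothesis with probability at most $\varepsilon$. How many sources, chosen in advance, are needed to come within a factor $\alpha$ of the expected weight that all sources together guarantee? For fixed $\varepsilon<1$ and all $1\le\alpha\le n$ we show that the worst-case answer is $\big(1+(\alpha-1)^{\alpha-1}/\alpha^\alpha\big)^n$, up to factors polynomial in $n$. For instance, a factor 2 takes about $1.25^n$ sources. Far fewer suffice in two situations. With unit weights, a guaranteed size $L>1$ can be preserved with $O(n^K)$ sources if the error bound may rise to $\varepsilon+\delta<1$. Here $L$ and $\delta>0$ are constants, and the degree $K=\lceil (L-1+\varepsilon)/\delta\rceil+1$ is optimal. If all conditional probabilities are at least $\mu$, then $O(n^3/\mu)$ sources suffice for every fixed $\alpha>1$.

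**Keywords:** probabilistic inference, error probability, unknown dependence, linear programming, sparse strategies

## 1. Introduction

Consider hypotheses $H_1,\dots,H_n$ with weights $w_j>0$, exactly one of which, the *target*, is true. Each of $d$ *sources* delivers one observation. For every source $t$ we know the probability $p^t_{kj}$ that it delivers its $k$th observation when the target is $H_j$. We do not know how the sources depend on each other.

From the observations we want to select a set of hypotheses. A target $H_j$ may be discarded with probability at most $\varepsilon_j$. Subject to this, the expected selected weight, called the *size*, should be small. Equivalently, the expected discarded weight, called the *exclusiveness*, should be large. All guarantees must hold for every target and every dependence between the sources. Diagnosis is a typical scenario: each of many tests may have been evaluated in a study of its own, while no study covers their joint outcomes.

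Bergkvist et al. (2006) solved the case of one source by a linear program. For several sources they combined separate predictors by the union bound. When there are many sources, they suggested using only the most informative ones. We ask what such a restriction must cost, even if the sources are chosen and combined in the best possible way: *How many sources are needed to do nearly as well as all of them?* Throughout, the sources are chosen before any observation is made. Let

$$c(\alpha)=1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\qquad(\alpha\ge1,\ 0^0=1),$$

so that $c(1)=2$, $c(2)=5/4$ and $c(3)=31/27$. Our results are the following.

- For $1\le\alpha\le n$, some $25n^7c(\alpha)^n$ sources always come within a factor $\alpha$ of the optimal size. For every common error bound $\varepsilon<1$, there are instances with unit weights that need $(1-\varepsilon)c(\alpha)^n/(2n^3)$ sources (Theorem 8).

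- For fixed $\alpha>1$, a fraction $1/\alpha$ of the optimal exclusiveness is always attained with $c(\alpha)^{n+o(n)}$ sources. This base is optimal in the limit of small error bounds (Theorem 9).

- With unit weights and a common error bound, a constant size can be preserved with polynomially many sources if the error bound may rise by a constant. We determine the exact degree of the polynomial (Theorem 10).

- If all $p^t_{kj}\ge\mu$, then $O(n^3/\mu)$ sources suffice for fixed $\alpha>1$ and a fixed common error bound $0<\varepsilon<1$. The exponent of $1/\mu$ cannot be lowered in exchange for a higher power of $n$ (Theorem 11).

The upper bounds come from a linear program for the optimal combination (Section 2), and the lower bounds from one family of instances (Section 3). The results above are proved in Sections 4 and 5. Section 6 shows that the optimal size is hard to approximate, and Section 7 discusses a consequence for estimated probabilities.

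For one source, the problem is a finite version of finding confidence sets of minimax expected size (Evans et al., 2005; Schafer and Stark, 2009). The closest work on several sources is that of de Oliveira et al. (2026), who consider a Bayesian decision maker facing the same uncertainty about dependence. They prove that one source is optimal for two states and two actions. In general, they bound the number of sources needed for exact optimality by the number of certain extremal beliefs of the decision problem. Our upper bound for $\alpha=1$ is an analogue of their result, and the idea of bounding the number of sources by a dimension of the decision problem is theirs. Our contribution is the trade-off that arises when a loss is tolerated, with matching lower bounds. We know of no published result of this kind.

The constant $c(\alpha)$ has appeared in another field. Esmer et al. (2022) showed that it is the optimal base of the running time of $\alpha$-approximate exhaustive search for monotone subset minimization. Our Lemma 7 follows their random sampling of subsets, but it provides one family that serves all real weight vectors at once. Theorem 9 uses the weighted covering families of Esmer et al. (2023). Other borrowed tools are credited where they are used.

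## 2. Combining Sources by Linear Programs

We write $[n]=\{1,\dots,n\}$, $w(S)=\sum_{j\in S}w_j$, $W=w([n])$ and $z^+=\max\{z,0\}$. Let $D$ be the finite set of all sources, where source $t$ has $m_t$ possible observations. Subsets $T\subseteq D$ are always nonempty. An *observation vector* on $T$ is a tuple $\mathbf k=(k_t)_{t\in T}$. A distribution $\pi$ of observation vectors is *consistent with $H_j$* if $\pi(k_t=k)=p^t_{kj}$ for all $t\in T$ and all $k$.

**Definition 1** *A strategy on $T$ assigns to every observation vector $\mathbf k$ on $T$ the probabilities $y_j(\mathbf k)\in[0,1]$ of keeping $H_j$. It respects the error bounds if $E_\pi[1-y_j]\le\varepsilon_j$ for all $j$ and all $\pi$ consistent with $H_j$. Its size is the maximum of $E_\pi\sum_j w_jy_j$ over all $\pi$ consistent with some hypothesis. We denote by $s(T)$ the smallest size of a strategy on $T$ that respects the error bounds, and by $u(T)=W-s(T)$ the optimal exclusiveness.*

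**Comments:**

(1) For one source this is the problem of Bergkvist et al. (2006). As they observed, only the probabilities of keeping single hypotheses matter, by linearity of expectation.

(2) Sources can be ignored, hence $s(D)\le s(T)$.

(3) If all $\varepsilon_j$ equal $\varepsilon$, we speak of a *common* error bound, and we write $s_\varepsilon(T)$ when the bound must be shown. Taking a heaviest hypothesis as the target gives $s_\varepsilon(T)\ge(1-\varepsilon)\max_jw_j$.

The next lemma is the finite case of duality for marginal problems (Kellerer, 1984). Vovk et al. (2022) use this duality in a similar way for merging p-values.

**Lemma 2** *Suppose that $E_\pi f\le v$ for all $\pi$ consistent with $H_j$. Then there are functions $f_t$ with $f(\mathbf k)\le\sum_tf_t(k_t)$ for all $\mathbf k$, and $\sum_t\sum_kp^t_{kj}f_t(k)\le v$. If $f\ge0$, all $f_t$ can be chosen nonnegative.*

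**Proof** Maximizing $E_\pi f$ over the consistent $\pi$ is a feasible and bounded linear program. The $f_t(k)$ are the values of an optimal dual solution. If $f\ge0$, evaluating at a vector of minimizers gives $\sum_t\min f_t\ge0$. Adding constants with sum zero to the $f_t$ therefore makes every minimum nonnegative. ■

There are $\prod_t m_t$ observation vectors. Nevertheless, an optimal strategy is described by a program in which each source has its own block of variables. Below, $i$ and $j$ range over $[n]$, $S$ ranges over the subsets of $[n]$, and $\bar h^t_i$ abbreviates $\sum_kp^t_{ki}h^t_{ki}$.

**Theorem 3** *The optimal value of the following linear program is $s(D)$.*

$$\min v\tag{1}$$

$$\forall j:\quad\sum_t\sum_kp^t_{kj}x^t_{kj}\le\varepsilon_j\tag{2}$$

$$\forall i,S:\quad w(S)+\sum_t\big(\bar h^t_i-g^t_{Si}\big)\le v\tag{3}$$

$$\forall t,k,i,S:\quad g^t_{Si}\le h^t_{ki}+\sum_{j\in S}w_jx^t_{kj}\tag{4}$$

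$$x^t_{kj},\ h^t_{ki},\ g^t_{Si}\ge0\tag{5}$$

*An optimal solution yields the optimal strategy $y_j=z_j^+$, where $z_j(\mathbf k)=1-\sum_tx^t_{k_tj}$. Some optimal solution satisfies $\min_kh^t_{ki}=0$ for all $t,i$.*

**Proof** Take any feasible solution. Since $1-z_j^+\le\sum_tx^t_{k_tj}$, the strategy $z^+$ respects the error bounds by (2). Applying (4) and then (3) gives

$$\sum_{j\in S}w_jz_j(\mathbf k)\le w(S)+\sum_t\big(h^t_{k_ti}-g^t_{Si}\big)\le v+\sum_t\big(h^t_{k_ti}-\bar h^t_i\big).\tag{6}$$

The last expression does not depend on $S$, and it has expectation $v$ under every $\pi$ consistent with $H_i$. The maximum of the first expression over all $S$ is $\sum_jw_jz_j^+$. Hence the strategy has size at most $v$.

Conversely, let $y$ be an optimal strategy and $v=s(D)$. Lemma 2, applied to each $1-y_j$, gives numbers $x^t_{kj}\ge0$ that satisfy (2) and $z_j\le y_j$. Thus $f=\sum_jw_jz_j^+$ has expectation at most $v$ under every consistent distribution. For each $i$, apply Lemma 2 to $f$ and $H_i$, and put $h^t_{ki}=f_t(k)-\min f_t$. Then $\min_kh^t_{ki}=0$, and

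$$f(\mathbf k)\le v+\sum_t\big(h^t_{k_ti}-\bar h^t_i\big)\quad\text{for all }\mathbf k.$$

Define $g^t_{Si}$ as the minimum over $k$ of the right-hand side of (4). Then (4) and (5) hold. Given $i$ and $S$, let $k_t$ attain this minimum for each $t$. We get

$$w(S)-\sum_tg^t_{Si}=\sum_{j\in S}w_jz_j(\mathbf k)-\sum_th^t_{k_ti}\le f(\mathbf k)-\sum_th^t_{k_ti}\le v-\sum_t\bar h^t_i,$$

which is (3). ■

Only (2) and (3) connect different sources. If we keep few of these constraints, few sources are needed.

**Corollary 4** *Let $\mathcal F_1,\dots,\mathcal F_n$ be nonempty families of subsets of $[n]$. There are a set $T$ of at most $n+\sum_i|\mathcal F_i|$ sources and functions $z_j\le1$ of the observation vector on $T$ such that, for all $i$ and all $\pi$ consistent with $H_i$,*

$$E_\pi[1-z_i^+]\le\varepsilon_i\qquad\text{and}\qquad E_\pi\max_{S\in\mathcal F_i}\sum_{j\in S}w_jz_j\le s(D).\tag{7}$$

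**Proof** Take an optimal solution. Let $V_t$ be the vector of the contributions of source $t$ to the constraints (2) and to those constraints (3) with $S\in\mathcal F_i$. Its dimension is $M=n+\sum_i|\mathcal F_i|$. By Carathéodory's theorem for cones, $\sum_tV_t=\sum_t\lambda_tV_t$ for some $\lambda_t\ge0$, of which at most $M$ are positive.

Multiply all variables of source $t$ by $\lambda_t$. This preserves the constraints just mentioned, and also the homogeneous constraints (4) and (5). Hence (6) remains true for $S\in\mathcal F_i$, and (7) follows as before. Let $T$ consist of the sources with $\lambda_t>0$, or of any single source if there are none. ■

## 3. Exclusion Tests and a Strategy for the Adversary

Our hard instances have unit weights and parameters $2\le b\le n$ and $0<\tau\le1$. There is one source for every $b$-element set $B\subseteq[n]$. If the target is $H_j$, source $B$ behaves as follows.

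- With probability $\tau$, it *excludes* an index chosen uniformly from $B\setminus\{j\}$.
- With probability $1-\tau$, it *reveals* $j$.

We call these sources *exclusion tests*. For $\tau=1$, the observations of source $B$ are simply the $b$ elements of $B$.

**Proposition 5** *Consider the exclusion tests with a common error bound $\varepsilon$.*

*(a) If $\varepsilon\le\tau$, then $s(D)\le\max\{1,\ 1-\varepsilon+(\tau-\varepsilon)(b-2)\}$. If $\tau=1$, then $s(D)\le(1-\varepsilon)(b-1)$.*

*(b) For every $T$ and every integer $r$ with $b\le r\le n$,*

$$s(T)\ge r\,(\tau-\varepsilon-|T|\rho),\qquad\text{where }\rho=\binom rb\Big/\binom nb.$$

**Proof** (a) If some source reveals an index, keep only that hypothesis. Otherwise, keep each hypothesis that no source has excluded with probability $1-\varepsilon/\tau$. In this second case every $b$-element set contains an excluded index, so at most $b-1$ indices remain. The target is among them.

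Under any consistent distribution, the second case has some probability $\tau'\le\tau$. The error probability is $\tau'\varepsilon/\tau\le\varepsilon$, and the expected number of hypotheses kept is at most

$$1-\tau'+\tau'(1-\varepsilon/\tau)(b-1).$$

This expression is affine in $\tau'$. Its values at $0$ and $\tau$ are the two terms of the maximum. If $\tau=1$, then $\tau'=1$.

(b) The adversary couples the sources through one random ordering, as in min-wise hashing (Broder, 1997). Order $[n]$ uniformly at random. Let $J$ be the last index and $R$ the set of the last $r$ indices. Independently, toss a coin that shows heads with probability $\tau$. On tails, all sources reveal $J$. On heads, source $B$ excludes the first element of $B$ in the ordering.

Given $J=j$, this first element is uniform in $B\setminus\{j\}$. Hence the conditional distribution of the observation vector given $J=j$ is consistent with $H_j$.

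Let $G$ be the event that the coin shows heads and $R$ contains no $B\in T$. A fixed $B$ lies in $R$ with probability $\rho$, so $P(G)\ge\tau-|T|\rho$. Now condition on the coin and on the first $n-r$ positions of the ordering. They determine $R$ and whether $G$ occurs. On $G$ they also determine the observation vector on $T$, while $J$ is still uniform in $R$. An optimal strategy $y$ on $T$ therefore satisfies

$$P(G)-\varepsilon\le E[\mathbf 1_G\,y_J]=\frac1r\,E\Big[\mathbf 1_G\sum_{j\in R}y_j\Big]\le\frac{s(T)}r.$$

This proves (b). ■

Part (b) uses just one joint distribution for each hypothesis. The bound thus remains true for a player who is told this dependence.

## 4. The Trade-off between Size and Number of Sources

Put $\gamma=\gamma(\alpha)=c(\alpha)-1$. The function $\alpha\gamma=(1-1/\alpha)^{\alpha-1}$ decreases continuously from $1$ towards $1/e$. In particular, $\gamma$ is decreasing and $1/(e\alpha)\le\gamma\le1/\alpha$. We first relate $\gamma$ to binomial coefficients.

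**Lemma 6** *Let $\alpha\ge1$.*

*(a) For integers $a\ge0$ and $r\ge\alpha a$ we have $\binom ra\ge\gamma^{-a}/(r+1)$.*

*(b) For $n\ge4$ and $a=\lfloor(n+1)\gamma/(1+\gamma)\rfloor$ we have $\alpha a\le\frac45(n+1)\le n$ and*

$$\binom na\Big/\binom{\lceil\alpha a\rceil}a\ge\frac{c(\alpha)^n}{n(n+1)}.$$

**Proof** For $1\le a\le r$, the number $\binom ra\gamma(r/a)^a$ is the largest of the $r+1$ probabilities of the binomial distribution with parameters $r$ and $a/r$. It therefore lies between $1/(r+1)$ and $1$. Since $\gamma$ is decreasing, (a) follows, the case $a=0$ being trivial. We also get $\binom ra\le\gamma^{-a}$ whenever $a\le r\le\alpha a$.

In (b), we have $\alpha\gamma/(1+\gamma)\le4/5$. For $\alpha\le2$ this holds because $\gamma\ge1/4$ and $\alpha\gamma\le1$, and for $\alpha\ge2$ because $\alpha\gamma\le1/2$. This proves the first claim.

Put $r=\lceil\alpha a\rceil\le n$. If $r>a$, then $\binom ra\le n\binom{r-1}a\le n\gamma^{-a}$. The bound $\binom ra\le n\gamma^{-a}$ also holds if $r=a$. Finally, $a$ is the index of a largest term in $\sum_l\binom nl\gamma^l=c(\alpha)^n$. Hence $\binom na\gamma^a\ge c(\alpha)^n/(n+1)$, and the second claim follows. ■

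Corollary 4 controls a maximum over a family of sets, whereas the size is a maximum over all sets. So we need a small family for which the two are within a factor $\alpha$.

**Lemma 7** *For $1\le\alpha\le n$ there is a family $\mathcal F$ of at most $24n^6c(\alpha)^n$ subsets of $[n]$ such that*

$$\max_{S\in\mathcal F}\sum_{j\in S}q_j\ge\frac1\alpha\sum_jq_j^+\qquad\text{for all }q\in\mathbb R^n.$$

**Proof** Consider a sequence $j_1,\dots,j_r$ of distinct indices, $r\ge1$, and let $a=\lceil r/\alpha\rceil$. Call an $a$-element subset of its terms *good* if, for every $l\le r$, it contains at least $l/\alpha$ of the first $l$ terms.

We count good sets by the cyclic shift argument of Spitzer (1956). Encode an $a$-element subset as a 0–1 word of length $r$, and subtract $a/r$ from each letter. The total is zero. Rotate the word so that it starts just after a smallest partial sum. All partial sums are then nonnegative, so the rotated word encodes a good set. Thus there are at least $\binom ra/r$ good sets.

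We have $\binom ra\ge\binom r{a-1}/n$ and $r>\alpha(a-1)$. By Lemma 6(a) and $\gamma\ge1/(en)$, the number of good sets is therefore at least

$$\frac{\gamma^{1-a}}{n^2(n+1)}\ge\frac{\gamma^{-a}}{6n^4}.$$

Put each $S\subseteq[n]$ into $\mathcal F$ independently with probability $\min\{1,12n^6\gamma^{|S|}\}$. The empty set is always included. A given sequence has no good set in $\mathcal F$ with probability at most $e^{-2n^2}$, and there are at most $n^{n+1}\le e^{n^2}$ sequences. So with probability greater than $1/2$, every sequence has a good set in $\mathcal F$. Moreover, $E|\mathcal F|\le12n^6(1+\gamma)^n$. By Markov's inequality, the claimed bound on $|\mathcal F|$ holds with probability at least $1/2$. Fix a family with both properties.

If $q$ has no positive entry, take $S=\emptyset$. Otherwise, list the positive entries as $q_{j_1}\ge\dots\ge q_{j_r}$, and let $S\in\mathcal F$ be good for this sequence. Reading $q_{j_{r+1}}$ as $0$, we obtain

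$$\sum_{j\in S}q_j=\sum_{l=1}^r(q_{j_l}-q_{j_{l+1}})\,\big|S\cap\{j_1,\dots,j_l\}\big|\ge\sum_{l=1}^r(q_{j_l}-q_{j_{l+1}})\frac l\alpha=\frac1\alpha\sum_jq_j^+.$$

This is the required inequality. ■

Now we can prove the main result.

**Theorem 8** *Let $1\le\alpha\le n$.*

*(a) Every instance with $n$ hypotheses, arbitrary weights and arbitrary error bounds has a set $T$ of at most $25n^7c(\alpha)^n$ sources with $s(T)\le\alpha s(D)$.*

*(b) For every common error bound $0\le\varepsilon<1$, there is an instance with $n$ hypotheses and unit weights in which $s(T)\le\alpha s(D)$ implies*

$$|T|\ge\frac{1-\varepsilon}{2n^3}\,c(\alpha)^n.$$

**Proof** (a) Apply Corollary 4 with every $\mathcal F_i$ equal to the family of Lemma 7. Then $|T|\le n+24n^7c(\alpha)^n$, and the strategy $z^+$ respects the error bounds. For every observation vector, Lemma 7 with $q_j=w_jz_j$ gives

$$\sum_jw_jz_j^+\le\alpha\max_{S\in\mathcal F}\sum_{j\in S}w_jz_j.$$

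By (7), the size is at most $\alpha s(D)$.

(b) If $c(\alpha)^n\le2n^3$, the claim follows from $|T|\ge1$. Otherwise $n\ge4$, and the integer $a$ of Lemma 6(b) is at least 2, since for $a\le1$ the ratio in that lemma is at most $n$.

Take the exclusion tests with $b=a$ and $\tau=1$, and let $r=\lceil\alpha b\rceil\le n$. If $s(T)\le\alpha s(D)$, the two parts of Proposition 5 give

$$r(1-\varepsilon-|T|\rho)\le\alpha(1-\varepsilon)(b-1)\le r(1-\varepsilon)(1-1/b).$$

Thus $|T|\ge(1-\varepsilon)/(b\rho)$. Since $b\le n$ and $1/\rho\ge c(\alpha)^n/(n(n+1))$, the bound follows. ■

The theorem can also be read as a statement about a budget of $N$ sources. Fix $\varepsilon<1$, and suppose that $\ln N/\ln n\to\infty$ and $\ln N=o(n)$. Since $\ln c(\alpha)\sim1/(e\alpha)$ as $\alpha\to\infty$, the best factor that $N$ sources guarantee in all instances is

$$(1+o(1))\,\frac n{e\ln N}.$$

Approximating the size and approximating the exclusiveness are different goals. For small error bounds, however, they lead to the same base.

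**Theorem 9** *Fix $\alpha>1$.*

*(a) Every instance has a set $T$ of at most $c(\alpha)^{n+o(n)}$ sources with $u(T)\ge u(D)/\alpha$.*

*(b) For every $1<\beta<c(\alpha)$ there is $\varepsilon_0>0$ with the following property. For all large $n$ and every common error bound $\varepsilon\le\varepsilon_0$, there is an instance with unit weights in which $u(T)\ge u(D)/\alpha$ implies $|T|>\beta^n$.*

**Proof** (a) Esmer et al. (2023, Lemma 4.2) prove the following for positive integer weights. There is a family $\mathcal C$ of at most $c(\alpha)^{n+o(n)}$ sets such that every $U\subseteq[n]$ lies in some $C\in\mathcal C$ with $w(C)\le\alpha w(U)$. The bound on $|\mathcal C|$ does not depend on the weights. The statement extends to real weights by rational approximation, since for given $n$ there are only finitely many families.

Apply Corollary 4 with every $\mathcal F_i$ equal to $\mathcal F=\{[n]\setminus C:C\in\mathcal C\}$. For a given observation vector, let $U=\{j:z_j\le0\}$, choose $C$ as above, and put $S=[n]\setminus C$. As all $z_j\le1$,

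$$W-\sum_{j\in S}w_jz_j=w(C)+\sum_{j\in S}w_j(1-z_j)\le\alpha\Big(w(U)+\sum_{j\notin U}w_j(1-z_j)\Big)=\alpha\Big(W-\sum_jw_jz_j^+\Big).$$

By (7), the left-hand side has expectation at least $u(D)$ under every consistent distribution. Hence the strategy $z^+$ has exclusiveness at least $u(D)/\alpha$.

(b) Choose $\alpha'>\alpha$ with $c(\alpha')>\beta$, and let $a$ be the integer of Lemma 6(b) for $\alpha'$. Take the exclusion tests with $\tau=1$ and $b=n-\lceil\alpha'a\rceil$, and let $r=n-a$. For large $n$ we have $2\le b\le r$, and

$$\rho=\binom{n-a}b\Big/\binom nb=\binom{n-b}a\Big/\binom na\le\frac{n(n+1)}{c(\alpha')^n}.$$

Proposition 5 gives $u(D)\ge\alpha'a$ and $u(T)\le a+n\varepsilon+n|T|\rho$. Therefore $u(T)\ge u(D)/\alpha$ implies

$$|T|\rho\ge\Big(\frac{\alpha'}\alpha-1\Big)\frac an-\varepsilon.$$

The first term on the right tends to a limit in $(0,1)$. Let $\varepsilon_0$ be one third of this limit. Then $|T|\ge\varepsilon_0/\rho>\beta^n$ for large $n$. ■

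Some restriction on $\varepsilon$ is necessary in (b). Discarding blindly already gives $u(T)\ge\varepsilon W$, so one source suffices when $\varepsilon\ge1/\alpha$. We have not determined the exact base for exclusiveness at a fixed $\varepsilon$ between $0$ and $1/\alpha$.

## 5. When Do Few Sources Suffice?

The instances of Theorem 8(b) have two features: for fixed $\alpha$ their optimal selections are large, and their matrices contain zeros. We examine these in turn.

First suppose that all sources together guarantee a selection of constant size, and that a slightly higher error probability is acceptable.

**Theorem 10** *Fix $L>1$, $\varepsilon\ge0$ and $\delta>0$ with $\varepsilon+\delta<1$, and let $K=\lceil(L-1+\varepsilon)/\delta\rceil+1$. Consider instances with unit weights.*

*(a) If $s_\varepsilon(D)\le L$, there is a set $T$ of at most $3n^K$ sources with $s_{\varepsilon+\delta}(T)\le s_\varepsilon(D)$.*

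*(b) For every constant $L'\ge L$ and all large $n$, there is an instance with $s_\varepsilon(D)\le L$ in which $s_{\varepsilon+\delta}(T)\le L'$ implies $|T|=\Omega(n^K)$.*

**Proof** (a) Apply Corollary 4 with $\mathcal F_i=\{S:|S\setminus\{i\}|\le K-1\}$. Each family has at most $2n^{K-1}$ members, so $|T|\le3n^K$. Put $y=z^+$. Let $M_i$ be the sum of the $K-1$ largest $y_j$ with $j\ne i$, or of all of them if there are fewer. For $\pi$ consistent with $H_i$, (7) reads

$$E_\pi y_i\ge1-\varepsilon,\qquad E_\pi[y_i+M_i]\le s_\varepsilon(D)\le L.$$

Let $\eta$ be the $K$th largest entry of $y$, with $\eta=0$ if $n<K$. We use the strategy $y'_j=(y_j-\eta)^+$. At most $K-1$ of its entries are positive, so $\sum_jy'_j\le y_i+M_i$. This proves the bound on the size.

We also have $(K-1)\eta\le M_i$, and hence

$$E_\pi\eta\le\frac{L-1+\varepsilon}{K-1}\le\delta.$$

Since $1-y'_i\le1-y_i+\eta$, the error probability is at most $\varepsilon+\delta$.

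(b) We have $K\ge2$ and $(K-2)\delta<L-1+\varepsilon$. So there is $\tau\in(\varepsilon+\delta,1]$ with $(\tau-\varepsilon)(K-2)\le L-1+\varepsilon$. By Proposition 5(a), the exclusion tests with this $\tau$ and $b=K$ satisfy $s_\varepsilon(D)\le L$.

Put $\Delta=\tau-\varepsilon-\delta>0$ and $r=\max\{K,\lceil2L'/\Delta\rceil\}$. Both are constants. If $n\ge r$ and $s_{\varepsilon+\delta}(T)\le L'$, Proposition 5(b) gives $r(\Delta-|T|\rho)\le L'\le r\Delta/2$. Thus $|T|\ge\frac\Delta2\binom nK/\binom rK=\Omega(n^K)$. ■

Next we consider matrices whose entries are bounded away from zero. Here we replace Carathéodory's theorem by importance sampling, in the manner of Langberg and Schulman (2010). The error bound need not be raised.

**Theorem 11** *Consider a common error bound $0\le\varepsilon<1$.*

*(a) If all $p^t_{kj}\ge\mu>0$, then for every integer $N\ge1$ there is a set $T$ of at most $N$ sources with*

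$$s(T)\le s(D)+8\sqrt{\frac{n^3}{\mu N}}\;\max_jw_j.$$

*In particular, for $\alpha>1$, some $\lceil64n^3/(\mu(1-\varepsilon)^2(\alpha-1)^2)\rceil$ sources attain $s(T)\le\alpha s(D)$.*

*(b) Fix $\varepsilon>0$, $\alpha>1$ and an integer $b\ge2$, and let $\mu=\varepsilon/n^{b-1}$. For all large $n$, there is an instance with unit weights and all $p^t_{kj}\ge\mu$ in which $s(T)\le\alpha s(D)$ implies $|T|=\Omega(n/\mu)$.*

**Proof** (a) Scale the weights so that $\max_jw_j=1$. Then $v=s(D)\le n$. Put $\Delta=3\sqrt{n^3/(\mu N)}$. We may assume $\Delta\le n$, because $s(T)\le n$ always holds.

*Bounding the variables.* Take an optimal solution in Theorem 3 with $\min_kh^t_{ki}=0$. Define

$$a_{tj}=\sum_kp^t_{kj}x^t_{kj},\qquad a_t=\sum_ja_{tj},\qquad A=\sum_ta_t\le n\varepsilon.$$

If $A=0$, then $x=0$, keeping all hypotheses is optimal, and the claim is trivial. So let $A>0$, which implies $\varepsilon>0$.

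We have $\sum_jw_jx^t_{kj}\le a_t/\mu$ for every $k$. Constraint (4) at an observation with $h^t_{ki}=0$ therefore gives $g^t_{Si}\le a_t/\mu$ and $g^t_{\emptyset i}=0$. Consequently, replacing every $h^t_{ki}$ by $\min\{h^t_{ki},a_t/\mu\}$ preserves feasibility. After this replacement $\bar h^t_i\le a_t/\mu$. Sources with $a_t=0$ now have only zero variables, and we drop them.

Constraint (3) for $S=\emptyset$ says that $\sum_t\bar h^t_i\le v\le n$. Together with (3) for general $S$, and $w(S)\le n$, this gives

$$w(S)+\sum_t\bar h^t_i-v\le\min\Big\{n,\sum_tg^t_{Si}\Big\}.\tag{8}$$

*Sampling.* Draw $N$ sources independently, each equal to $t$ with probability $a_t/A$, and let $T$ be the set of sources drawn. Let $\lambda_t$ be $A/(Na_t)$ times the number of draws of $t$, so that $E\lambda_t=1$. Multiply the variables of source $t$ by $\lambda_t$. This preserves (4) and (5).

Each of the quantities $\sum_t\lambda_t\bar h^t_i$ and $\sum_t\lambda_tg^t_{Si}$ is a sum of $N$ independent variables in $[0,\kappa]$, where $\kappa=n/(\mu N)$. If such a sum has mean at most $n$, its variance is at most $\kappa n$. Bernstein's inequality then bounds the probability of a deviation by $\Delta$ in a given direction by

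$$\exp\Big(-\frac{\Delta^2}{2\kappa n+2\kappa\Delta/3}\Big)\le\exp\Big(-\frac{\Delta^2}{3\kappa n}\Big)=e^{-3n}.$$

A sum with larger mean can first be scaled down to mean $n$. Hence, except with probability at most $n(2^n+1)e^{-3n}<1/2$, we have for all $i$ and $S$

$$\sum_t\lambda_t\bar h^t_i\le\sum_t\bar h^t_i+\Delta,\qquad\sum_t\lambda_tg^t_{Si}\ge\min\Big\{n,\sum_tg^t_{Si}\Big\}-\Delta.$$

By (8), the new variables then satisfy (3) with $v+2\Delta$ in place of $v$.

*Restoring the error bounds.* Let $\xi_j=(\sum_t\lambda_ta_{tj}-\varepsilon)^+/\varepsilon$. The quantity $\sum_t\lambda_ta_{tj}$ has mean at most $\varepsilon$ and is a sum of $N$ independent variables in $[0,n\varepsilon/N]$. Its variance is thus at most $n\varepsilon^2/N$, so $E\xi_j\le\sqrt{n/N}$. By Markov's inequality, with probability at least $1/2$,

$$\sum_j\xi_j\le2\sqrt{n^3/N}\le2\Delta/3.$$

Fix a sample that satisfies all these inequalities. By the first part of the proof of Theorem 3, its strategy $z^+$ has size at most $v+2\Delta$ and error probabilities at most $\varepsilon(1+\xi_j)$. Divide the probability of discarding $H_j$ by $1+\xi_j$. This restores the error bounds and adds at most $\sum_j\xi_j$ to the size. The total increase is at most $8\Delta/3$, as claimed. The bound for the factor $\alpha$ follows from Comment (3) in Section 2.

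(b) Take the exclusion tests with $\tau=1$ and add noise: with probability $b\mu$, the observation of source $B$ is replaced by a uniform element of $B$. This is possible for large $n$, and all entries become at least $\mu$.

Keeping the hypotheses that no source excludes gives size at most $b-1$. By the union bound, the error probability is at most $\binom{n-1}{b-1}\mu\le\varepsilon$. Hence $s(D)\le b-1$.

Proposition 5(b) remains valid for the noisy sources, since a player with the original sources could add the noise independently. Take the constant $r=\lceil2\alpha b/(1-\varepsilon)\rceil$. Then $s(T)\le\alpha s(D)$ implies $|T|\rho\ge(1-\varepsilon)/2$, and so $|T|=\Omega(n^b)=\Omega(n/\mu)$. ■

Since $b$ is arbitrary in (b), no bound of the form $O(n^C\mu^{-\theta})$ with constants $C$ and $\theta<1$ is possible when $\varepsilon>0$.

## 6. Is There an Efficient Algorithm?

The program in Theorem 3 has $O(n2^n\sum_tm_t)$ variables and constraints. For Corollary 4 it is enough to solve the relaxation in which (3) and (4) are imposed only for $S\in\mathcal F_i$. Its value is at most $s(D)$, and the proof uses no other sets $S$. For rational data and fixed $L,\varepsilon,\delta$, the strategy of Theorem 10(a) can therefore be found in polynomial time. The general problem is hard, even for sources with two observations.

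**Proposition 12** *Fix a rational common error bound $0\le\varepsilon<1/2$ and a constant $0<\zeta<1$. It is NP-hard to approximate $s(D)$ within a factor $n^{1-\zeta}$, even for unit weights and $m_t=2$ for all $t$.*

**Proof** Take a graph on $[n]$ with at least one edge, and let $I$ be a maximum independent set. Use the exclusion tests with $b=2$ and $\tau=1$, but only for those pairs $B$ that are edges. The indices that are not excluded form an independent set containing the target. Hence $s(D)\le|I|$.

For each edge, fix an endpoint outside $I$. Let $\mathbf k^*$ be the observation vector that excludes these endpoints. For $j\in I$, define a distribution consistent with $H_j$ as follows. With probability $1/2$, deliver $\mathbf k^*$. Otherwise, let every edge not containing $j$ switch to its other endpoint.

The error bounds force $y_j(\mathbf k^*)\ge1-2\varepsilon$ for all $j\in I$. Thus $s(D)\ge(1/2-\varepsilon)|I|$, so $s(D)$ determines $|I|$ up to a constant factor. The claim follows because approximating $|I|$ within $n^{1-\zeta'}$ is NP-hard for every fixed $0<\zeta'<1$ (Zuckerman, 2007). ■

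## 7. Application Note: Correcting Zero Probabilities

Estimated matrices are often corrected by replacing zeros with small positive numbers, a practice that Bergkvist et al. (2006) also mention. With many sources of unknown dependence, this correction can change the guarantee drastically.

**Example 1** *Fix $\varepsilon<1$, and take the exclusion tests with $\tau=1$ and $b=\lceil\sqrt n\,\rceil$. By Proposition 5(a), they guarantee a size below $\sqrt n$.*

*Now add noise as in the proof of Theorem 11(b), with $\mu=n^{-10}$. By Theorem 11(a), some set $T$ of at most $n^{13}$ noisy sources has $s(T)\le s(D)+8$. For $r=\lfloor n/2\rfloor$ we have $\rho\le2^{-b}$, so Proposition 5(b) gives*

$$s(D)\ge\lfloor n/2\rfloor\big(1-\varepsilon-n^{13}2^{-b}\big)-8=(1-\varepsilon-o(1))\,\frac n2.$$

*No entry has changed by more than $n^{-9}$, but the optimal size has grown from less than $\sqrt n$ to order $n$.*

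In general, for fixed $\varepsilon<1$ and $\alpha>1$, a superpolynomial number of sources can be necessary only if some probabilities are zero or superpolynomially small. Whether a zero expresses an impossibility or merely a lack of cases should therefore be decided before many sources are combined.
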